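# Near-tight Multi-pass Streaming Bounds for Top-$k$ Arm Identification with Instance-sensitive Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the indices of the $k$ best among $n$ arms that arrive in an adversarial order. The algorithm makes $P$ passes, stores at most $m$ arms, and is told only its sample budget. Offline, a budget of $\widetilde O(\mathbf H)$ suffices, where $\mathbf H$ is the sum of the inverse squared gaps. Assadi and Wang [NeurIPS 2022] showed that one pass with small memory cannot match this, even for $k=1$ and known $\mathbf H$. They asked how many passes instance-sensitive bounds require.

We determine, up to $\mathrm{polylog}(n)$ factors, how much larger than $\mathbf H$ the budget must be. The characterization covers all $P$ and all $k\le n/2$, provided that $m=1$, $m\ge 2k$, or $m\le k/\ln^7 n$. With a single-arm memory, the factor is $n^{1/(2^P-1)}$ for $k=n/2$. For small $k$, its exponents are instead $1,\frac14,\frac1{11},\frac1{28},\dots$. With two passes, it is the median of $n^{1/4}$, $(nk)^{1/5}$ and $n^{1/3}$.

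Consequently, $O(\log\log n)$ passes suffice for a budget of $\widetilde O(\mathbf H)$ without storing any arm. For every $k$ and $m$, we determine the optimal number of passes for such a budget up to an additive constant. The lower bound rests on an *arm counting lemma*, which limits what adaptive pulls reveal about the number of good arms.

## 1 Introduction

In the streaming model of stochastic multi-armed bandits (MABs) [3], arms arrive one at a time. An arm can be pulled only while it is arriving or stored. Worst-case optimal exploration is possible in this model with one pass and little memory, both for the best arm and for the top $k$ arms [3, 12].

Instance-sensitive exploration is harder. For the best arm, Assadi and Wang [4] gave a single-pass algorithm that needs a known gap, a known instance complexity *and* a random arrival order. They also proved that the random order cannot be dropped. This leaves a natural question: *if the budget is known but the order is adversarial, how many passes and how much memory are needed?*

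We answer this question for top-$k$ identification. The answer depends on $k$ because there are two different obstacles. The algorithm may fail to *see* the few arms that matter. It may also see them, but fail to *count* the arms above them. The second obstacle is absent for $k=1$ and dominates for large $k$.

### 1.1 Instance-sensitive Sample Complexity

Let $\mu_{[1]}\ge\dots\ge\mu_{[n]}$ be the means, with $\mu_{[k]}>\mu_{[k+1]}$. Define

$$\Delta_{[i]}=\begin{cases}\mu_{[i]}-\mu_{[k+1]},& i\le k,\\ \mu_{[k]}-\mu_{[i]},& i>k,\end{cases}\qquad\qquad \mathbf H=\sum_{i=1}^n\frac1{\Delta_{[i]}^2}.$$

Offline algorithms find the top $k$ arms with $\mathbf H$ pulls, up to logarithmic factors [6, 13]. A fixed-budget algorithm has *overhead* $\rho$ if, given a budget $T$, it succeeds with probability at least $2/3$ whenever $T\ge\rho\mathbf H$. Such a budget can be chosen from a constant-factor approximation of $\mathbf H$, which is the kind of knowledge assumed in [4]. The notations $\widetilde O$ and $\widetilde\Theta$ hide a fixed power of $\ln n$.

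### 1.2 Our Contributions

Our main result is a trade-off among all the parameters.

> **Result 1 (Informal).** There is an explicit function $\rho^*(n,k,m,P)$ such that overhead $\widetilde O(\rho^*)$ is achievable for all $k\le n/2$. This is optimal up to $\mathrm{polylog}(n)$ factors if $m=1$, $m\ge2k$, or $m\le k/\ln^7n$. The lower bound holds even if $\Delta_{[k]}$ and a constant-factor approximation of $\mathbf H$ are known.

For a single-arm memory, the optimal overhead at the two extremes is as follows, up to $\mathrm{polylog}(n)$ factors.

| Passes | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $k=1$ | $n$ | $n^{1/4}$ | $n^{1/11}$ | $n^{1/28}$ |
| $k=n/2$ | $n$ | $n^{1/3}$ | $n^{1/7}$ | $n^{1/15}$ |

Thus top-$k$ identification can be polynomially harder than best arm identification for every fixed $P\ge2$. The dependence on $k$ disappears once $m\ge2k$.

> **Result 2 (Informal).** Let $\bar m=m+\ln n$ and $\bar k=k+\bar m$. For all $k\le n/2$ and $m\le n$, the number of passes necessary and sufficient for a (sufficiently large) polylogarithmic overhead is
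> $$\log_2\frac{\ln\bar k}{\ln\bar m}+\log_{1+\sqrt2}\frac{\ln n}{\ln\bar k}\pm O(1).$$

The counting obstacle comes from the following statement, which does not involve streaming.

> **Result 3 (Arm counting lemma, informal).** Suppose that a uniformly random subset of $J$ Bernoulli arms, containing at most half of them, has its mean raised by $\delta$. With $\beta J/\delta^2$ adaptive pulls and $\beta\ll1$, an algorithm cannot estimate the size $s$ of this subset to within much less than $\min\{s,\sqrt{s/\beta}\}$.

### 1.3 Related Work

The closest earlier results concern $k=1$. Theorem 4 of [4] gives a single-pass overhead lower bound of order $n/m$. Without any prior knowledge, Jin, Huang, Tang and Xiao [12] obtain instance-sensitive bounds in $O(\log(1/\Delta))$ passes, where $\Delta$ is the smallest gap. Assadi and Wang [5] show that this is nearly optimal.

When $\Delta$ is known, Karpov and Wang [14] obtain overhead $\widetilde O(n^{2/P})$. They also prove that polylogarithmic overhead needs $\Omega(\log n/\log\log n)$ passes with slightly sublinear memory. Result 2 shows that knowing the budget instead saves exponentially in passes. The streaming top-$k$ algorithms of [3, 12] have worst-case guarantees. We know of no earlier instance-sensitive pass trade-off for general $k$.

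Several of our ideas have precedents:

- The exponent $1/(2^P-1)$ is familiar from comparison problems in rounds [2, 16].
- Karpov, Zhang and Zhou [15] separate top-1 from top-$k$ identification in collaborative learning, using a recursive construction based on uncertain counts.
- Pointer chasing underlies streaming lower bounds for the median [7, 10], and pass elimination was applied to streaming regret in [1].
- The ascending blocks and the innermost distribution of our construction come from [4].
- Our algorithm combines sample-based bracketing [8], inverse-probability weighting [11] and multilevel sampling [9].

## 2 Preliminaries

**Problem Definition**

**Problem 1.** *There are $n$ arms with independent rewards in $[0,1]$. Given $n$, $k\le n/2$ and a budget $T$, output the indices of the $k$ arms with the largest means, using at most $T$ pulls.*

The arms arrive in the same arbitrary order in each of $P$ passes. The algorithm may pull the arriving arm and any of at most $m$ stored arms, where $1\le m\le n$. As in [4, 5], statistics are stored for free. As in [12], the reported arms need not be stored.

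Throughout, $n$ is sufficiently large, and implicit constants are absolute unless stated otherwise.

**The Trade-off Function**

Fix $\rho\ge2$. Set $r_0=1$ and choose $J_0$ by one of two rules:

$$J_0=m\quad\text{(large rule)},\qquad\qquad J_0=\max\{1,m/\rho\}\quad\text{(small rule)}.$$

Then define

$$\begin{aligned}
&K_p=\rho r_p, && N_{p+1}=K_pJ_p, && X_{p+1}=K_p\sqrt{J_p} &&(p\ge0),\\
&s_p=\min\{k,N_p^2\}, && r_p=\min\{N_p,\,N_p^2/s_p\}, && J_p=\max\{X_p^2,\,s_p,\,mr_p\} &&(p\ge1).
\end{aligned}\tag{1}$$

Let $\rho^*=\rho^*(n,k,m,P)$ be the least $\rho\ge2$ for which $N_P\ge n$. Here we use the large rule if $m\ge2k$ and the small rule otherwise.

Informally, $p$ passes can finish the task once the top-$k$ boundary is known to within $N_p$ ranks plus a distance of $X_p/\sqrt{\mathbf H}$. The preceding pass reaches this state by examining a $1/r_p$ fraction of the arms.

**Proposition 2.1.** *Let $a_1=1$, $a_2=2$ and $a_{p+1}=2a_p+a_{p-1}$. In the formulas below, values of $\rho^*$ smaller than $2$ are replaced by $2$.*

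*(a) Let $m=1$. Then:*

- *$\rho^*=n^{1/(2^P-1)}$ if $k\ge n^{1-1/(2^P-1)}$;*
- *$\rho^*=n^{1/(a_{P+1}-1)}$ if $k\le n^{1/(a_{P+1}-1)}$;*
- *$\rho^*=\mathrm{median}\{n^{1/4},(nk)^{1/5},n^{1/3}\}$ if $P=2$.*

*(b) If $k=n/2$, $m<n$ and $P\ge2$, then*
$$\rho^*=\min\Big\{n^{1/(2^P-1)},\ \big(n/m^{2^{P-1}}\big)^{1/(2^{P-1}-1)}\Big\}.$$

*(c) If $m\ge2k$, then $\rho^*$ does not depend on $k$.*

*(d) If $\rho=\ln^cn$ for a constant $c\ge1$, then the least $P$ with $N_P\ge n$ is given by the expression in Result 2, with the $O(1)$ term depending on $c$.*

The proof is in Appendix A.

## 3 The Arm Counting Lemma

Consider $J$ Bernoulli arms. Each is *low*, with mean $\alpha$, or *high*, with mean $\alpha+\delta$. Both means lie in $[\frac14,\frac34]$. For an algorithm with unrestricted access to the arms, consider two laws of its transcript:

- Under $\mathsf P_s$, the high arms form a uniformly random set of size exactly $s$.
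- Under $\mathsf Q_s$, each arm is high independently with probability $s/J$.

**Lemma 3.1 (Arm Counting Lemma).** *Let $1\le s\le s'\le J/2$ be integers. Suppose that the algorithm makes at most $t$ pulls, and let $\beta=\delta^2t/J$. For every event $\mathcal E$ of its transcript,*
$$\mathsf P_{s'}(\mathcal E)=O\Big(\mathsf Q_s(\mathcal E)+(s'-s)\sqrt{\beta/s}+\beta\Big).$$

We need exact counts because an error of one rank changes the top-$k$ set. The lemma compares all nearby exact counts with a single product law. Its proof is in Appendix C.

## 4 Streaming Lower Bounds for Top-$k$ Identification

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Suppose that $\rho^*\ge\ln^Cn$, and that $m=1$, $m\ge2k$, or $m\le k/\ln^7n$. Then there are a number $H_0$ and a distribution over streams of $n$ Bernoulli arms such that:*

*(i) all the streams have the same $\Delta_{[k]}$ and satisfy $H_0/C\le\mathbf H\le H_0$;*

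*(ii) every $P$-pass algorithm with memory $m$ and at most $\rho^*H_0/\ln^Cn$ pulls succeeds with probability at most $1/8$.*

The hard stream is a tree of gadgets. Each gadget has a hidden pointer to the child that contains the top-$k$ boundary. The algorithm discovers the pointer only after that child has gone by, so each pass advances by only one level.

Small gadgets encode the pointer in the *number* of high arms. Large gadgets cannot do this, since only $k$ arms may lie above the boundary. They encode it in the position where an ascending sequence ends, and hide that sequence among low arms. Appendix B gives the construction and the proof.

## 5 An Instance-sensitive Streaming Algorithm

**Theorem 2.** *There are an absolute constant $C$ and an algorithm that, given $n,k,m,P,T$, uses at most $P$ passes, $m$ stored arms and $T$ pulls. It finds the top $k$ arms with probability at least $1-1/n$ whenever $T\ge\rho^*\mathbf H\ln^Cn$. For $m=1$, it stores no arm.*

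**Corollary 5.1.** *For every sufficiently large constant $c$ and all $k\le n/2$ and $m\le n$, the optimal number of passes for overhead $\ln^cn$ is given by the expression in Result 2, with the $O(1)$ term depending on $c$.*

*Proof.* Combine Theorems 1 and 2 with Proposition 2.1(d). If $k/\ln^7n<m<2k$, apply Theorem 1 with the larger memory $2k$. This changes the expression by only $O(1)$. $\square$

### 5.1 The Algorithm

The algorithm maintains candidate thresholds between the $k$-th and $(k+1)$-st means. The true threshold has few arms near it, because $\mathbf H$ is bounded. This has two consequences. Crowded candidates can be discarded before they become expensive. Moreover, the rank of an uncrowded candidate can be estimated from many coarse measurements and only a few fine ones.

**Parameters.** Let $\Lambda=C_1\ln n$ and $L=C_2\Lambda^2$ for large constants $C_1,C_2$. Put $\tilde m=\max\{1,m/L\}$ and $\rho=L^8\rho^*$. Evaluate (1) at $(\rho,k,\tilde m)$, keeping the rule that defines $\rho^*$.

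Lemma A.2 gives $N_P\ge n$, except when $P=1$ under the small rule. In that case $\rho^*=n$ and the inequality is immediate. Decrease $P$ until it is minimal with $N_P\ge n$.

**Measurements.** Let $B=T/(\rho\ln^6n)$. For a large enough $C$, the hypothesis of Theorem 2 gives $B\ge\mathbf H\ge n$. Rescale the means as $\nu_i=20\sqrt B\,\mu_i$.

The *scales* are the powers of two from $1$ up to the first one that is at least $4n$. To *measure* arm $i$ at scale $x$ is to compute an empirical estimate $y_i(x)$ with

$$|y_i(x)-\nu_i|\le x/2. \tag{2}$$

By Hoeffding's inequality, $1+O(B\ln n/x^2)$ pulls give (2) with probability at least $1-n^{-3}$. Repeating a measurement returns its earlier value.

**Rank estimates.** Index each pass by the number $p$ of passes that follow it. Put $X_0=s_0=1$ and $N_0=0$. Pass $p$ uses

$$q(x)=\frac{\min\{1,x^2/s_p\}}{r_p},\qquad Q(x)=\Lambda q(x)x^2,\qquad E=\Lambda^2N_p.$$

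Let $f$ be the least scale that is at least $X_p$. If $J_p=\max\{X_p^2,s_p\}$, set $d=f$. Otherwise, let $d$ be the least scale that is at least $\sqrt{J_p}$.

Arm $i$ is *open for $\theta$ at scale $x$* if $|y_i(x')-\theta|\le x'$ for every scale $x'>x$. Let $\sigma_i=\sigma_i(\theta)$ be the least scale $x\ge f$ at which it is open for $\theta$. The arm is

- *above* $\theta$ if $y_i(\sigma_i)>\theta+\sigma_i$;
- *below* $\theta$ if $y_i(\sigma_i)<\theta-\sigma_i$;
- *undecided* otherwise.

Given independent uniform variables $\xi_i\in[0,1]$, define

$$\widehat R^-(\theta)=\sum_{i\text{ above }\theta}\frac{\mathbb 1\{\xi_i\le q(\sigma_i)\}}{q(\sigma_i)},\qquad \widehat R^+(\theta)=\sum_{i\text{ not below }\theta}\frac{\mathbb 1\{\xi_i\le q(\sigma_i)\}}{q(\sigma_i)}.$$

---

**Main Algorithm: MULTISCALE-SELECT**

Start with $[a,b]=[0,20\sqrt B]$. For $p=P-1,\dots,0$:

1. Declare every $\theta\in[a,b]$ *live*, and draw fresh variables $\xi_i$. Arm $i$ is *requested at scale $x$* if $\xi_i\le q(x)$ and it is open at scale $x$ for some live $\theta$, called a *witness*.
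2. For each arriving arm, descend from the top scale to $d$, measuring it as long as it is requested. If $d>f$, store it for as long as it remains requested at scale $d/2$.
3. After the stream ends, process the scales $d/2,\dots,f$ in turn. At each scale, measure the requested stored arms one by one.
4. Throughout Steps 2 and 3, *kill* $\theta$ as soon as one of the following holds:
   - (a) for some $x$, more than $Q(x)$ arms measured at scale $x$ in this pass satisfy $|y_i(x)-\theta|\le8x$;
   - (b) the terms of $\widehat R^-(\theta)$ found so far sum to more than $k+E$;
   - (c) $p=0$, and more than $n-k$ arms have been found to be below $\theta$.
5. If $p\ge1$, also kill every $\theta$ with $\widehat R^+(\theta)<k-E$. Replace $[a,b]$ by the smallest closed interval containing the survivors.
6. If $p=0$, choose a live $\theta$ with $k$ arms above it and $n-k$ below it. Output the former.

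Abort if a step is impossible, or if the budget or the memory would be exceeded.

---

The function $q$ is nondecreasing. Hence, if $\theta$ stays live, the algorithm makes every measurement needed to compute $\widehat R^\pm(\theta)$. The analysis is in Appendix D.

## 6 Discussion and Conclusion

With a known budget, doubly logarithmically many passes give near instance-sensitive top-$k$ identification in any arrival order. At polylogarithmic overhead, each extra pass doubles the logarithm of the manageable rank uncertainty while that uncertainty is below $\sqrt k$. Once it exceeds $k$, the factor tends to $1+\sqrt2$.

Two questions remain open. We have not determined the overhead for $m>1$ in the window $k/\ln^7n<m<2k$. We have also not optimized the logarithmic factors, which are large.

## A Technical Preliminaries

We use the inequalities of Chernoff, Bernstein and Pinsker, and the chain rule for KL divergence. We also use three standard facts.

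- If $u,v\in[\frac14,\frac34]$, then $\mathrm{KL}(\mathrm{Bern}(u)\,\|\,\mathrm{Bern}(v))\le6(u-v)^2$.
- A sum of independent Bernoulli variables with total variance $V$ takes each value with probability $O(1/\sqrt V)$.
- A binomial variable with integer mean $s\ge1$ equals $s$ with probability $\Omega(1/\sqrt s)$.

**Lemma A.1.** *Under either rule, $N_p$ is continuous and nondecreasing in $\rho$. For $p\ge1$:*

*(i) $\max\{\rho,m\}\le N_p$ and $\rho N_p\le X_p^2\le J_p\le N_p^2$.*

*(ii) $r_p=N_p^2/s_p$ if $N_p\le k$, and $r_p=N_p$ if $N_p\ge k$. In all cases, $r_ps_p\le N_p^2$ and $(r_p-1)k\le N_p^2$.*

*(iii) $\rho N_p^2\le N_{p+1}\le N_p^4$.*

*Proof.* We have $N_1\in\{\rho m,\max\{\rho,m\}\}$, $X_1^2=\rho N_1$, and $r_p=\mathrm{median}\{1,N_p^2/k,N_p\}$. These give continuity, monotonicity and (ii).

Parts (i) and (iii) follow together by induction. For (i), use $X_p^2=K_{p-1}N_p$ and $\rho\le K_{p-1}\le N_p$. For (iii), note that (ii) and $J_p\ge\max\{s_p,N_p\}$ imply $r_pJ_p\ge N_p^2$, while (i) gives $\rho r_pJ_p\le N_p^4$. $\square$

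**Lemma A.2.** *Fix a rule. Let $L\ge1$, $k/L\le k'\le k$ and $1\le m'\le Lm$. Then*
$$L\cdot N_p(\rho,k',m')\le N_p(L^8\rho,k,m)$$
*for all $p\ge2$, and also for $p=1$ under the large rule.*

*Proof.* Mark the quantities on the left with primes. Initially, $N_1'\le LN_1$ and $X_1'\le X_1$.

Suppose that $N_p'\le LN_p$ and $X_p'\le X_p$. Then $r_p'\le L^3r_p$, so $K_p'\le L^{-5}K_p$ and $J_p'\le L^4J_p$. Therefore $N_{p+1}'\le N_{p+1}/L$ and $X_{p+1}'\le X_{p+1}$. The case $p=1$ under the large rule is immediate. $\square$

*Proof of Proposition 2.1.* The recurrence simplifies in two regimes:

$$N_p^2\le k\ \Longrightarrow\ \rho N_{p+1}=(\rho N_p)^2, \tag{3}$$

$$p\ge2,\ N_{p-1}\ge k\ \Longrightarrow\ \rho N_{p+1}=(\rho N_p)^2(\rho N_{p-1}). \tag{4}$$

In (3), $r_p=1$ and $J_p=N_p^2$. In (4), $r_p=N_p$ and $J_p=X_p^2=\rho N_{p-1}N_p$.

(a) Here $N_1=\rho$ and $N_2=\mathrm{median}\{\rho^3,\rho^5/k,\rho^4\}$, which gives the two-pass formula. If $k\ge\rho^{2^P-2}$, then (3) gives $N_P=\rho^{2^P-1}$. If $k\le\rho$, then $N_2=\rho^4$, and (4) gives $N_P=\rho^{a_{P+1}-1}$.

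(b) Recurrence (3) applies until $N_p^2>n/2$. At that point, both the true next term and the one prescribed by (3) exceed $n$. So $N_P\ge n$ if and only if $(\rho\max\{\rho,m\})^{2^{P-1}}\ge\rho n$.

(c) Every $N_p$ is at least $k$, so $r_p=N_p$ and $s_p\le X_p^2$.

(d) Initially $\ln(\rho N_1)=\Theta(\ln\bar m)$. By (3) and Lemma A.1(iii), the first $p$ with $N_p\ge k$ is $\log_2(\ln\bar k/\ln\bar m)\pm O(1)$. At that index and the next, the logarithm of $N$ is $\Theta(\ln\bar k)$. By (4), after $j$ further steps it is $\Theta((1+\sqrt2)^j\ln\bar k)$. $\square$

## B Missing Proofs of Section 4 (Lower Bounds)

### B.1 The Hard Distribution

Use the large rule if $m=1$ or $m\ge2k$, and the small rule otherwise. For $m=1$, the two rules define the same $\rho^*$. Let $\varepsilon=1/\ln n$ and $L=2\ln^3n$. Choose powers of two as follows:

- $\tilde m$ is the least one that is at least $m\ln^3n$;
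- $\tilde k$ is the largest one that is at most $\max\{1,k/\ln^3n\}$;
- $\rho$ is the largest one strictly below $\rho^*/L^8$.

For a large enough $C$, we have $\rho\ge16$. Under the small rule, $\tilde m\le\tilde k$.

In this appendix, (1) is evaluated at $(\rho,\tilde k,\tilde m)$, so $K_p,J_p,N_p,s_p$ are integers. Lemma A.2 gives $N_P\le n/64$. In its excluded case, this follows directly from $N_1=\max\{\rho,\tilde m\}$. By Lemma A.1(iii), $2^P\le\log_2n$.

A gadget $\mathcal G_p$ is a random sequence of arms with *heights* in $[0,w_p]$, where $w_p=21^{p+1}\sqrt{J_p}$. For $p<P$, it has $g_p=16J_p$ arms. Its *answer* is the set of its $\kappa_p$ highest arms, for a deterministic number $\kappa_p$.

---

**The gadgets $\mathcal G_0,\dots,\mathcal G_P$**

In $\mathcal G_0$, one uniformly random arm has height $w_0$ and the others have height $0$. Set $\kappa_0=1$.

For $p\ge1$, write $K=K_{p-1}$ and draw a pointer $I$ uniformly from $[K]$. The *children* are independent copies of $\mathcal G_{p-1}$. Let $h_\ell=w_p/3+2(K+\ell)w_{p-1}$.

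*Counting gadget (if $N_p\le\tilde k$).*

1. List $K$ children, raising the heights of child $\ell$ by $h_\ell$.
2. Append $g_p-16N_p$ *filler* arms. A uniformly random set of $s_p+Ig_{p-1}$ fillers has height $w_p$. The others have height $0$.
3. Set $\kappa_p=\kappa_{p-1}+s_p+16N_p$.

*Hiding gadget (if $N_p>\tilde k$).*

1. Let $M=\min\{\rho,\tilde m\}$ if $p=1$ under the small rule. Otherwise let $M=0$.
2. List $K+M$ children. Raise child $\ell$ by $h_\ell$ if $\ell\le I+M$, and by $w_p/3$ otherwise.
3. Place this list, in order, on a uniformly random subset of $g_p$ positions. The remaining positions hold fillers of height $0$.
4. Set $\kappa_p=\kappa_{p-1}+Mg_{p-1}$.

*At the root $p=P$*, a counting gadget uses only $16N_P$ fillers, with $0$ in place of $s_P$. A hiding gadget uses no fillers.

---

We have $M\le K$ and $7Kw_{p-1}\le w_p/3$. So the children lie in $[w_p/3,2w_p/3]$.

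In a counting gadget, exactly $s_p+Ig_{p-1}+(K-I)g_{p-1}=s_p+16N_p$ arms lie above child $I$. In a hiding gadget, exactly $Mg_{p-1}$ do. In both cases, all other arms outside child $I$ lie below it. Thus the answer of $\mathcal G_p$, restricted to child $I$, is the answer of that child.

The root has at most $32N_P\le n/2$ arms. When $M>0$, we have $Mg_0=16\tilde m\le16\tilde k$. Hence either $\kappa_P=1$, or $\tilde k>1$ and $\kappa_P\le17(P+1)\tilde k\le k$.

Let $\gamma=1/(nw_P)$, and give an arm of height $h$ the mean $\frac14+\gamma h$. Append $k-\kappa_P$ arms of mean $1$, and then arms of mean $0$ until there are $n$ arms.

**Claim B.1.** *Every resulting stream has $\Delta_{[k]}=\gamma w_0$ and $\mathbf H=\Theta(\gamma^{-2})$.*

*Proof.* The boundary lies in the copy of $\mathcal G_0$ reached by following the pointers. That copy contributes $g_0/w_0^2=16/441$ to $\gamma^2\mathbf H$.

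Consider level $p$ on this path. A child $\ell\ne I$ raised by $h_\ell$ is at distance at least $|\ell-I|w_{p-1}$ from child $I$. The at most $K$ other children are at distance at least $Kw_{p-1}$. The fillers are at distance at least $w_p/3$. Together they contribute

$$O\big(J_{p-1}/w_{p-1}^2+J_p/w_p^2\big)=O(21^{-2p}).$$

The appended arms contribute at most $16n\gamma^2\le1$. $\square$

### B.2 Proof of Theorem 1

Let $T=\varepsilon^3\rho/(21^{2P}\gamma^2)$. Since $21^{2P}\le(\log_2n)^9$, it suffices to show that $T$ pulls give success probability at most $1/8$.

For $p<P$, put $t_p=T/(\varepsilon K_p)$ and $\delta_p=\gamma w_p$. Then

$$\frac{r_p\delta_p^2t_p}{J_p}\le\varepsilon^2\quad(0\le p<P),\qquad\qquad \frac{r_p\,m\ln n}{J_p}\le\varepsilon^2\quad(1\le p<P). \tag{5}$$

Put $m_p=m$ for $p<P$, except that $m_0=2m/(\varepsilon\min\{\rho,\tilde m\})$ under the small rule. Under both rules, $m_0/g_0\le\varepsilon$. Finally, put $t_P=m_P=0$.

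A *$p$-explorer* is an algorithm for a copy of $\mathcal G_p$ with means $\alpha+\gamma h$, where $\alpha$ is known and $[\alpha,\alpha+\delta_p]\subseteq[\frac14,\frac34]$. It works in two stages.

1. In the *preview*, it makes at most $t_p$ pulls on any arms it likes, and then keeps at most $m_p$ arms.
2. It then makes $p$ passes with memory $m$. For $p=0$, it can pull only the kept arms.

It makes at most $T$ pulls in total. Let $\pi_p$ be the supremum, over $\alpha$ and over $p$-explorers, of the probability of outputting the answer. An algorithm for the whole stream yields a $P$-explorer, so we must bound $\pi_P$.

The base case is a version of the arm trapping lemma of [4].

**Claim B.2.** $\pi_0\le1/16+O(\varepsilon)$.

*Proof.* Answer all preview pulls as if every arm were low. In this modified execution, the high arm receives at most $t_0/g_0$ preview pulls in expectation. By the chain rule, Pinsker's inequality and (5), the modification changes probabilities by $O(\varepsilon)$.

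Unless the high arm is kept, the modified execution agrees with the execution in which all arms are low. In the latter, the kept arms and the output include the random high index with probability at most $(m_0+1)/g_0\le\varepsilon+1/16$. $\square$

For $p\ge1$, define a moment of the explorer's first pass, called the *cut*. In a counting gadget, it comes just before the first filler arrives. In a hiding gadget, it comes just after child $I+M$ has passed.

Let $\mathcal B$ be the event that child $I$ receives more than $t_{p-1}$ pulls before the cut, including the preview, or has more than $m_{p-1}$ arms stored at the cut.

**Claim B.3.** *A $p$-explorer succeeds with probability at most $\pi_{p-1}+\Pr(\mathcal B)$.*

*Proof.* Fix $I$ and all other randomness of the gadget, except for the internal randomness of child $I$. That child is still distributed as $\mathcal G_{p-1}$, and all other arms can be simulated.

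Treat everything before the cut as a preview of the child, and abort as soon as $\mathcal B$ would occur. The child does not arrive again in the first pass, so the rest of the execution uses $p-1$ passes over it. Restricting the output to the child gives a $(p-1)$-explorer. It succeeds whenever the original explorer succeeds and $\mathcal B$ does not occur. $\square$

**Claim B.4.** *In a counting gadget, $\Pr(\mathcal B)=O(\varepsilon)$.*

*Proof.* Let $F$ be the set of children that exceed either limit at the cut. Then $|F|\le2\varepsilon K$ and $\mathcal B=\{I\in F\}$. At the root, nothing seen before the cut depends on $I$, and the claim follows.

Let $p<P$. The children are independent of $I$ and of the fillers. So the execution up to the cut can be simulated by an algorithm that pulls only fillers, as follows.

The simulator generates the children itself and forwards the preview pulls on fillers. It then pulls each kept filler $\lceil6\ln n/\delta_p^2\rceil$ times to decide whether it is high. It answers later pulls on that filler using this decision. All decisions are correct except with probability $1/n$.

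Apply Lemma 3.1 to the simulator. There are at least $15J_p$ fillers, and at most $s_p+16N_p\le2J_p$ of them are high. By (5), $\beta=O(\varepsilon^2/r_p)$. Given $I=\ell$, the number of high fillers is $s'=s_p+\ell g_{p-1}$, and

$$(s'-s_p)^2/s_p\le256N_p^2/s_p=256r_p.$$

Therefore $\Pr(\ell\in F\mid I=\ell)=O(\mathsf Q_{s_p}(\ell\in F)+\varepsilon)$. Average over $\ell$ and use $|F|\le2\varepsilon K$. $\square$

**Claim B.5.** *In a hiding gadget, $\Pr(\mathcal B)=O(\varepsilon)$.*

*Proof.* Consider a *reference execution* in which all heights are $0$ during the preview. Afterwards, every child $\ell$ is raised by $h_\ell$. This execution is independent of $I$.

Up to the cut, it is within total variation distance $O(\varepsilon)$ of the real execution, jointly with the randomness of the gadget. This is trivial at the root. For $p<P$, each position belongs to a child with probability at most $2N_p/J_p=2r_p/J_p$. By (5), replacing the preview costs $O(\varepsilon^2)$ in KL divergence. Also by (5), the modified preview keeps an arm of some child with probability $O(\varepsilon^2)$. If it keeps none, then no child after $I+M$ is accessible between the preview and the cut, so the heights of those children do not matter.

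In the reference execution, child $I$ receives at most $T/K=\varepsilon t_{p-1}$ pulls in expectation. Markov's inequality handles the limit on pulls.

The limit on stored arms can fail only when $M>0$. Let $Z_\ell$ be the number of arms of child $\ell$ that are stored just after child $\ell+M$ has passed. Each such arm was in memory after each of the children $\ell+1,\dots,\ell+M$. Hence

$$M\sum_{\ell\le K}Z_\ell\le m(K+M)\le2mK.$$

So $\mathbb E Z_I\le2m/M=\varepsilon m_0$, and Markov's inequality applies again. $\square$

Claims B.2–B.5 give $\pi_P\le1/16+O(P\varepsilon)\le1/8$. Together with Claim B.1, this proves Theorem 1. $\square$

## C Proofs of Section 3 – The Arm Counting Lemma

Let $W_i$ be the likelihood ratio, high against low, of the observed rewards of arm $i$. Let $T_i$ be its number of pulls.

Fix any set of high arms. For a low arm $i$, optional stopping gives $\mathbb EW_i=1$ and $\mathbb E[-\ln W_i]\le6\delta^2\,\mathbb ET_i$. Since $(\sqrt W-1)^2\le W-1-\ln W$, we obtain

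$$\mathbb E\sum_{i\text{ low}}(\sqrt{W_i}-1)^2\le6\delta^2t. \tag{6}$$

By averaging, (6) holds under every distribution of the high set.

**Step 1: comparing product laws.** Let $u=s/J$ and $v=s'/J$. Put $A_i=1-u+uW_i$ and $A_i'=1-v+vW_i$. The likelihood ratio of $\mathsf Q_{s'}$ to $\mathsf Q_s$ is $\prod_iA_i'/A_i$.

Under $\mathsf Q_{s'}$, the arms are conditionally independent given the transcript, and arm $i$ is low with conditional probability $(1-v)/A_i'$. Taking expectations under $\mathsf Q_{s'}$,

$$\mathbb E\ln\frac{A_i'}{A_i}=\mathbb E\Big[A_i'\ln\frac{A_i'}{A_i}\ \Big|\ i\text{ low}\Big]\le\mathbb E\Big[\frac{(A_i'-A_i)^2}{A_i}\ \Big|\ i\text{ low}\Big].$$

The inequality uses $\ln z\le z-1$ and $\mathbb E[A_i'-A_i\mid i\text{ low}]=0$.

Now $A_i\ge u(1+W_i)$ and $(W-1)^2/(1+W)\le2(\sqrt W-1)^2$. Each arm is low with probability at least $1/2$. Summing over $i$ and applying (6),

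$$\mathrm{KL}(\mathsf Q_{s'}\|\mathsf Q_s)\le\frac{24(v-u)^2}{u}\,\delta^2t=\frac{24(s'-s)^2\beta}{s}.$$

By Pinsker's inequality, $\mathsf Q_{s'}(\mathcal E)\le\mathsf Q_s(\mathcal E)+O((s'-s)\sqrt{\beta/s})$.

**Step 2: fixing the count.** Call a transcript *blurred* if at least $J/4$ arms have $W_i\in[\frac14,4]$.

Under $\mathsf P_{s'}$, at least $J/2$ arms are low. If the transcript is not blurred, at least $J/4$ of them have $(\sqrt{W_i}-1)^2\ge1/4$. By (6) and Markov's inequality, this has probability at most $96\beta$.

Let $S$ be the number of high arms in the product model $\mathsf Q_{s'}$. For every transcript $\tau$, Bayes' rule gives

$$\mathsf P_{s'}(\tau)=\mathsf Q_{s'}(\tau)\cdot\frac{\Pr(S=s'\mid\tau)}{\Pr(S=s')}.$$

Given a blurred $\tau$, the variable $S$ is a sum of independent Bernoulli variables with total variance

$$\sum_i v(1-v)W_i/(A_i')^2=\Omega(vJ)=\Omega(s').$$

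By the facts in Appendix A, the fraction above is $O(1)$. Thus $\mathsf P_{s'}(\mathcal E)\le O(\mathsf Q_{s'}(\mathcal E))+96\beta$. Combining the two steps proves Lemma 3.1. $\square$

## D Missing Analysis of the Algorithm

Regard all the estimates $y_i(x)$ as drawn in advance. With probability at least $1-1/(2n)$, they all satisfy (2). We fix such estimates. Every verdict "above" or "below" is then correct, and only the $\xi_i$ remain random.

Let $\theta^*=(\nu_{[k]}+\nu_{[k+1]})/2$. The distance from an arm to this midpoint is at least half of its rescaled gap. Since $B\ge\mathbf H$,

$$\#\{i:|\nu_i-\theta^*|\le9x\}\le(18/20)^2x^2<x^2\qquad\text{for all }x>0. \tag{7}$$

If arm $i$ is open for $\theta$ at a scale $x$ below the top, then (2) gives

$$|\nu_i-\theta|\le3x\qquad\text{and}\qquad|y_i(x)-\theta|\le4x. \tag{8}$$

For $p\ge1$ and $x\ge f$, Lemma A.1 gives $1/q(x)\le N_p\le x^2$. For $p=0$, we have $q\equiv1$. So $Q(x)\ge\Lambda$ in every pass. Also, $d$ is below the top scale, by Lemma A.1(i) and the minimality of $P$.

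Call $[a,b]$ *$p$-thin* if it contains $\theta^*$ and at most $6\Lambda^2N_p$ arms have $\nu_i\in(a+4X_p,\,b-4X_p)$. We call these the *middle arms*. The initial interval is $P$-thin.

In the lemmas below, pass $p$ starts from a $(p+1)$-thin interval, and we ignore the limits on budget and memory. All their conclusions hold together with probability at least $1-n^{-2}$. Indeed, they use $O(n\ln^2n)$ concentration events, each failing with probability $e^{-\Omega(\Lambda)}$.

**Lemma D.1 (Correctness).** *A pass with $p\ge1$ returns a $p$-thin interval. The pass with $p=0$ outputs the top $k$ arms.*

*Proof.* By (7) and Chernoff's bound, Rule 4(a) does not kill $\theta^*$.

If $p=0$, the counts are exact, so Rules 4(b) and 4(c) do not kill $\theta^*$ either. By (7) with $x=1$, no arm is undecided for $\theta^*$. Step 6 is therefore possible, and any threshold it chooses gives the correct set.

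Let $p\ge1$. The open sets and the verdicts depend on $\theta$ only through its position relative to the points $y_i(x)\pm x$. A union bound over $O(n\ln n)$ thresholds thus covers every $\theta$.

Call $\theta$ *sparse* if, for every scale $x\ge f$, at most $2\Lambda x^2$ arms are open for it at scale $x$. This is automatic at the top scale. By (7) and (8), $\theta^*$ is sparse.

Every survivor is also sparse. Otherwise, by Chernoff's bound, more than $Q(x)$ of its open arms at some scale $x$ would have $\xi_i\le q(x)$. They would all be measured, and by (8) they would trigger Rule 4(a).

Let $R^-(\theta)$ be the number of arms above $\theta$, and let $R^+(\theta)$ be the number not below it. Fix a sparse $\theta$, and let $R$ be either count. Its estimate $\widehat R$ is unbiased and has independent terms in $[0,N_p]$. Since $1/q(x)-1\le(r_p-1)+r_ps_p/x^2$, Lemma A.1(ii) gives

$$\mathrm{Var}\,\widehat R\le(r_p-1)R+\sum_x2\Lambda x^2\cdot\frac{N_p^2}{x^2}\le N_p(R-k)_++2\Lambda^2N_p^2.$$

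Bernstein's inequality then yields

$$|\widehat R-R|\le\sqrt{\Lambda\,\mathrm{Var}\,\widehat R}+\Lambda N_p\le\tfrac12(R-k)_++E. \tag{9}$$

We have $R^-(\theta^*)\le k\le R^+(\theta^*)$, so (9) shows that $\theta^*$ survives. It also shows that every survivor has $R^-\le k+4E$ and $R^+\ge k-2E$.

Take survivors $\theta,\theta'$ with $\theta+2f<\theta'-2f$. Every arm with $\nu_i>\theta+2f$ is above $\theta$. Every arm with $\nu_i<\theta'-2f$ is below $\theta'$. Therefore

$$\#\{i:\theta+2f<\nu_i<\theta'-2f\}\le R^-(\theta)-R^+(\theta')\le6E.$$

Let $\theta$ and $\theta'$ approach the new endpoints, and use $f\le2X_p$. $\square$

**Lemma D.2 (Number of measurements).** *Let $x\ge f$ be a scale below the top. Any window of length $4x$ contains at most $Q(x)+1$ of the values $y_i(x)$ measured in the pass. The total number of arms measured at scale $x$ is*

$$O\big(\Lambda^2q(x)\,(N_{p+1}+X_{p+1}x+x^2)\big). \tag{10}$$

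*Proof.* Consider the last measured arm whose value falls in the window. By (8), its witness is within $8x$ of the entire window. The witness was live just before this measurement, so at most $Q(x)$ earlier values fell in the window.

By Chernoff's bound, $O(\Lambda^2q(x)N_{p+1}+\Lambda)$ middle arms have $\xi_i\le q(x)$. By (8), every other measured value is within $O(X_{p+1}+x)$ of $a$ or $b$. These values are covered by $O(X_{p+1}/x+1)$ windows. $\square$

**Lemma D.3 (Memory).** *At most $m$ arms are stored. If $\tilde m=1$, none is stored.*

*Proof.* If $\tilde m=1$, then $J_p=\max\{X_p^2,s_p\}$ for every $p$, so $d=f$. Otherwise $\tilde m=m/L$. It then suffices to show that $O(\Lambda^2\tilde m)$ arms are stored when $d>f$. In this case, $d^2\le4J_p$.

At any moment of Step 2, choose a live witness for each stored arm, and let $\theta$ be the smallest. Every stored arm has $y_i(d)\ge\theta-d$. At most $Q(d)$ of them have $y_i(d)\le\theta+d$. Each of the others is above $\theta$ and has contributed at least $r_p$ to $\widehat R^-(\theta)$. So the number stored is at most

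$$Q(d)+(k+E)/r_p. \tag{11}$$

There are three cases.

- *$p\ge1$.* Here $J_p=\tilde mr_p>\max\{X_p^2,s_p\}$. Since $X_p^2\ge N_p\ge\tilde m$, we have $r_p>1$, and hence $s_p=k$. Thus both $k$ and $N_p$ are at most $\tilde mr_p$, and (11) is $O(\Lambda^2\tilde m)$.
- *$p=0$, small rule.* Here $\rho J_0=\tilde m$. Every stored arm was measured at scale $d$, so (10) gives the bound $O(\Lambda^2\rho J_0)=O(\Lambda^2\tilde m)$.
- *$p=0$, large rule.* Here we bound the memory directly: (11) is at most $4\Lambda\tilde m+k$, which is at most $m$ because $m\ge2k$. $\square$

**Lemma D.4 (Sample complexity).** *The pass makes $O(\rho B\ln^4n)$ pulls.*

*Proof.* The top scale and the additive $1$ in each measurement cost $O(B\ln n)$ in total. For each of the $O(\ln n)$ other scales $x$, we show that $O(\Lambda^2\rho x^2)$ arms are measured.

First let $x\ge d$. Put $z^2=\max\{x^2,s_p\}$. Then $z^2\ge J_p$ and $q(x)=x^2/(r_pz^2)$. It follows that

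$$\frac{q(x)N_{p+1}}{x^2}\le\frac{N_{p+1}}{r_pJ_p}=\rho,\qquad\qquad\frac{q(x)X_{p+1}}{x}\le\frac{X_{p+1}}{r_p\sqrt{J_p}}=\rho.$$

So (10) gives the required bound.

Next let $x<d$ and $p\ge1$. Only stored arms are measured. There are $O(\Lambda^2\tilde m)$ of them, and $\tilde m\le X_p^2\le x^2$.

Finally let $x<d$ and $p=0$. Scale $2x$ has been completed, so Rules 4(b) and 4(c) confine the live thresholds to $[\nu_{[k+1]}-3x,\ \nu_{[k]}+3x]$. No arm lies strictly between $\nu_{[k+1]}$ and $\nu_{[k]}$. By (8), every arm measured at scale $x$ is therefore within $6x$ of one of these two points. The window bound of Lemma D.2 allows only $O(\Lambda x^2)$ such measurements. $\square$

By Lemma A.1(iii) and the minimality of $P$, there are $O(\log\log n)$ passes. With probability at least $1-1/n$, (2) and the lemmas above hold in all of them. On this event, the algorithm stays within its memory, makes at most $\rho B\ln^6n=T$ pulls, and outputs the top $k$ arms. This proves Theorem 2. $\square$
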